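\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\newcommand{\C}{\mathbb C}
\newcommand{\CM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\mathbf r}

\title{Quantum PCA with a Prescribed Single-Qudit Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the leading eigenvector of an unknown mixed state on $(\C^q)^{\otimes n}$ when the learner has no say in the measurement: one given finite POVM $\CM$ is applied to every site of every copy. There are two evident obstacles. One is the dimension $q^n$. The other is the cost of distinguishing two well-separated states, which grows with some base $\tau(\CM)$. A union bound pays for their product. We prove that for every rank-one $\CM$, at constant spectral gap and in the limit of small constant error, the copy complexity grows with base exactly $\max(q,\tau(\CM))$. If $\CM$ is not rank one, the base exceeds $q$. This characterizes the measurements that allow PCA from nearly linearly many copies. For example, if each qubit is measured in $Z$ with probability $p\in[1/4,1)$, and otherwise in $X$ or $Y$ with equal probability, the base is exactly $\max(2,1/(1-p))$.

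The general estimator is not efficient. For qubit $2$-designs, including the SIC-POVM, we also give an algorithm that runs in time polynomial in the dimension and uses $\tilde O(2^n)$ copies at constant gap and error. For uniformly random Pauli bases it uses $O(2^n)$ copies, however mixed the remainder of the state is.
\end{abstract}

\section{Introduction}

Let $\rho$ be an unknown state with top eigenvalue $\lambda$, top eigenvector $\psi$, and spectral gap at least $\Delta$. In \emph{quantum 1-PCA} we measure copies of $\rho$ and must output a unit vector $\hat\psi$ with $|\hat\psi^\dagger\psi|^2\ge1-\eps$. Hansen and Li~\cite{HL26}, building on the pure-state algorithm of Grewal et al.~\cite{GGH26}, solved this problem on $n$ qubits using
\begin{equation}\label{eq:HL}
\tilde O\big(2^n\eta^2/(\Delta^3\eps^3)\big),\qquad \eta=\max(1-\lambda,\eps),
\end{equation}
non-adaptive Pauli measurements. Both papers rely on a special schedule. A prefix of the qubits is always read in the computational basis, which splits the problem into small blocks that can be sampled repeatedly.

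Many experiments collect their data differently. They treat all sites independently and identically, using uniformly random Pauli bases~\cite{HKP20}, biased Pauli bases~\cite{HBRM22}, or a single SIC-POVM~\cite{S22}. Such data have no block structure. Among $2^n$ outcomes, a long prefix is typically never seen twice. For uniform Pauli bases, the analysis of linear inversion gives $\tilde O(3^n)$ copies~\cite{GKKT20}. We therefore ask:
\begin{center}
\emph{Given a single-site measurement, how many copies does quantum PCA require?}
\end{center}

Fix a POVM $\CM=\{E_x\}$ on $\C^q$, $q\ge2$, with finitely many nonzero elements. A random choice of basis is such a POVM, with the choice recorded in the outcome. Call $\CM$ \emph{rank one} if all its elements are. Let $N_n(\Delta,\eps)$ be the least number of independent outcomes of $\CM^{\otimes n}$ from which some estimator solves 1-PCA with probability $2/3$, for every state with gap at least $\Delta$.

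We compare this with the problem of distinguishing two known states. Let $h(\rho_0,\rho_1)$ be the Hellinger distance between their outcome distributions. The worst-case cost of this problem is, up to constants,
\[
T_n(\gamma)=\sup\big\{h(\rho_0,\rho_1)^{-2}\;:\;\rho_0,\rho_1\text{ states on $n$ sites},\ \|\rho_0-\rho_1\|_\infty\ge\gamma\big\},\qquad 0<\gamma\le1 .
\]
The two growth rates, which may be infinite, are
\[
\beta_\Delta(\CM)=\lim_{\eps\to0}\limsup_{n\to\infty}N_n(\Delta,\eps)^{1/n},
\qquad
\tau(\CM)=\lim_{\gamma\to0}\limsup_{n\to\infty}T_n(\gamma)^{1/n}.
\]
Estimating $\phi^\dagger\rho\phi$ for every $\phi$ in a net gives $\beta_\Delta\le q\tau$. For uniform Pauli bases this bound is at least $3$. Our main result replaces the product by a maximum.

\begin{theorem}\label{thm:main}
Fix $\Delta\in(0,1/2]$. If $\CM$ is rank one, then
\[
\beta_\Delta(\CM)=\max\big(q,\tau(\CM)\big).
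\]
Otherwise $\beta_\Delta(\CM)>q$. In particular, $N_n(\Delta,\eps)\le q^{n+o(n)}$ for every fixed $\eps>0$ if and only if $\CM$ is rank one and $\tau(\CM)\le q$.
\end{theorem}

The upper bound has a non-asymptotic form that learns every mixed state in operator norm (Theorem~\ref{thm:op}). It therefore recovers any eigenspace with a constant gap. The rate $\tau$ is defined by a limit, but it can be bounded by a single-site calculation (Lemma~\ref{lem:site}). For biased Pauli measurements this reveals a sharp transition at $p=1/2$.

\begin{corollary}\label{cor:bias}
Suppose each qubit is measured in $Z$ with probability $p\in[1/4,1)$, and in $X$ or $Y$ with probability $(1-p)/2$ each. Let $\beta=\max(2,1/(1-p))$. For $\Delta\le1/2$ and $\eps\le1/2500$,
\[
\beta^n\;\lesssim\; N_n(\Delta,\eps)\;\le\;\poly\big(n/(\Delta\eps)\big)\,\beta^n .
\]
\end{corollary}

The estimator behind these results searches a net whose size is exponential in the dimension. Our second result is a polynomial-time algorithm for qubit $2$-design measurements, defined in Section~\ref{sec:prelim}. These include uniform Pauli bases and the SIC-POVM.

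\begin{theorem}\label{thm:eff}
Fix a qubit $2$-design measurement $\CM$. Suppose we are given $0<\eps\le\eta\le1$, $\Delta\in(0,1]$ and $\delta\in(0,1/2]$ such that $\lambda\ge1-\eta$ and $\rho$ has gap at least $\Delta$. Put $k=\eta/(\Delta\eps)$. Then 1-PCA can be solved with probability $1-\delta$ from
\[
N=O\Big(n^7\cdot\frac{2^n}{\Delta\eps}\cdot k^{2}\log(2k)\cdot\log\frac1\delta\Big)
\]
outcomes of $\CM^{\otimes n}$. For uniformly random Pauli bases one may take
\[
N=O\Big(\frac{2^n}{\Delta\eps}\cdot k^{1.81}\cdot\log\frac1\delta\Big).
\]
In both cases the running time is $O(8^nN)$.
\end{theorem}

Thus one fixed four-outcome measurement on each qubit matches \eqref{eq:HL}. Ordinary classical shadows improve on \eqref{eq:HL}, with a smaller power of $k$ and no polynomial factor in $n$. When $\Delta,\delta$ are constant and $\eta=O(\eps)$, the Pauli bound is $O(2^n/\eps)$, which is optimal even among collective measurements~\cite{SSW25}. We do not retain the nearly linear running time of~\cite{HL26}.

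The same algorithm gives a guarantee with no spectral assumption.

\begin{theorem}\label{thm:hs}
For every $n$-qubit state $\rho$ and $\eps\in(0,1]$, one can compute $\hat\rho$ with $\|\hat\rho-\rho\|_2^2\le\eps$, with probability $2/3$, from $N=O(2^n/\eps^{2.81})$ uniformly random Pauli basis measurements. For any fixed qubit $2$-design measurement, $N=O(n^72^n/\eps^3)$ suffices. The running time is $O(8^nN)$.
\end{theorem}

\subsection{Our Techniques}

From~\cite{HL26} we take the idea of repeatedly shrinking a subspace that nearly contains $\psi$. Their subspaces are direct sums over computational-basis prefixes. Ours have no such structure, and we obtain them from operator inequalities.

Split the sites into a prefix of dimension $D$ and a suffix of $m$ sites. Let $\{v_xv_x^\dagger\}$ be the POVM on the prefix. Given a vector $\phi$, let $P_x$ project onto the suffix vector $(v_x^\dagger\otimes I)\phi$, and set
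\[
W=\sum_x v_xv_x^\dagger\otimes P_x .
\]
This operator fixes $\phi$. Its trace is at most $D$, however many outcomes the prefix has. Moreover, $\tr(\rho W)$ can be estimated at the cost of a test on only $m$ sites. Suppose the current subspace has dimension close to $D=q^{n-m}$. A union bound over its vectors then costs about $q^{n-m}T_m$ copies, and the large eigenvalues of a suitable operator of this kind give the next subspace. As $m$ grows, the tests become more expensive but the union bound becomes cheaper. On an exponential scale, the worst layer is the first or the last.

\subsubsection{Reweighting with Decoys}

To avoid the search over $\phi$, we make the observed prefixes $x_1,\dots,x_N$ act as a basis. We choose weights such that $G=\sum_t w_tv_{x_t}v_{x_t}^\dagger\preceq I$. If $\rho^{(t)}$ is the normalized suffix state given $x_t$, Cauchy--Schwarz shows that
\[
\rho\;\preceq\;(I-G)\otimes I+\sum_t w_t\,v_{x_t}v_{x_t}^\dagger\otimes\rho^{(t)}\;\preceq\;I .
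\]
The middle operator is affine in the $\rho^{(t)}$, so a single snapshot of each gives an unbiased estimate of it. For it to have small trace, $G$ must be close to $I$ on most of the current subspace. We arrange this by mixing in simulated outcomes, which we call \emph{decoys}. The rule that chooses the weights is not told which outcomes are decoys.

\subsection{Related Work}

The closest works are~\cite{HL26,GGH26}, from which we take the division into a prefix and a growing suffix. For PCA with unrestricted measurements, see~\cite{OW17}. Cho and Kim~\cite{CK26} learn pure states from $O(2^n/\eps)$ copies using Clifford circuits of logarithmic depth. Like us, they use an earlier estimate to reduce the variance of later stages.

For a single $\phi$, the operator $W$ is a relative of the shadow overlap of Huang, Preskill and Soleimanifar~\cite{HPS25}. Lemma~\ref{lem:dual} is an instance of the classical duality between two-point testing and the estimation of linear functionals~\cite{DL91,JN09,PW19}. Lemma~\ref{lem:dim} follows the usual information-theoretic method for tomography lower bounds~\cite{HHJ17,LN22}.

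Acharya et al.~\cite{ADLY26} proved that Pauli shadows estimate fidelities with variance $o(2^{0.9675n})$. We need a bound of this kind for arbitrary matrix elements, and prove one with base $7/4$. Our weights come from the barrier method of~\cite{BSS12}, which was applied to independent samples in~\cite{SV13}. Reweighting observations to undo an unknown sampling law also appears in semi-random matrix completion~\cite{CG18}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for Schatten norms. The symbol $\lesssim$ hides absolute constants. For unit vectors, $\sin(u,u')=(1-|u^\dagger u'|^2)^{1/2}$, and this satisfies the triangle inequality. Running times count arithmetic operations, with cubic cost for a spectral decomposition.

For an outcome $z$ of $\CM^{\otimes m}$ and a Hermitian $H$, put $H[z]=\tr(E_zH)$. For states $\rho_0,\rho_1,\omega$, define
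\[
h(\rho_0,\rho_1)^2=\sum_z\Big(\sqrt{\rho_0[z]}-\sqrt{\rho_1[z]}\Big)^2,
\qquad
\chi^2_\omega(H)=\sum_z\frac{H[z]^2}{\omega[z]},
\]
with $0/0=0$. The second quantity may be infinite.

When $\CM$ is rank one, \emph{layer $m$} refers to the division into a prefix of $n-m$ sites, of dimension $D=q^{n-m}$, and a suffix of $m$ sites. The prefix POVM is $\{v_xv_x^\dagger\}$. For a vector $y$ and an operator $H$ we write
\[
y_x=(v_x^\dagger\otimes I)y,\qquad H_x=(v_x^\dagger\otimes I)H(v_x\otimes I).
\]
The prefix outcome $x$ has probability $\tr\rho_x$. Given $x$, the suffix outcome is distributed as a measurement of $\rho_x/\tr\rho_x$.

Let $\sigma=(X,Y,Z)$. A \emph{qubit $2$-design measurement} is given by a finitely supported distribution of unit vectors $\br\in\mathbb R^3$ with $\E\br=0$ and $\E\br\br^{T}=I/3$. Its elements are $\Pr[\br]\,(I+\br\cdot\sigma)$. The octahedron gives uniform Pauli bases, and the tetrahedron gives the SIC-POVM. The \emph{snapshot} of an outcome on $m$ qubits is $S=\bigotimes_{j\le m}(I+3\br_j\cdot\sigma)/2$. Its expectation is the measured state.

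\begin{fact}[Davis--Kahan]\label{fact:dk}
If $H,\hat H$ are Hermitian with top eigenvectors $u,\hat u$, and $H$ has gap at least $\Delta$, then $\sin(u,\hat u)\le2\|H-\hat H\|_\infty/\Delta$.
\end{fact}

\begin{fact}[Minsker~\cite{Min18}]\label{fact:min}
Let $H_1,\dots,H_N$ be i.i.d.\ Hermitian $K\times K$ matrices with $\|\E H_1^2\|_\infty\le V$. Let $\xi>0$ and $\varphi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$. Then $\hat H=\frac{V}{N\xi}\sum_t\varphi(\xi H_t/V)$ satisfies $\|\hat H-\E H_1\|_\infty\le\xi$, except with probability $2K\exp(-N\xi^2/(2V))$.
\end{fact}

\section{Subspace Pruning from Two-State Testing}

Put $T_m^*(\gamma)=\max(T_m(\gamma),\gamma^{-2})$. Since $h^2\le2$, we have $T_m^*(\gamma)\le2T_m(\gamma)/\gamma^2$. In the upper bounds we assume these quantities are finite, as there is otherwise nothing to prove.

\subsection{From Tests to Estimators}

\begin{lemma}\label{lem:dual}
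Let $0<\theta\le1/2$, and let $P$ be a projector of rank at most $2/\theta$ on $m$ sites. There is a real function $f_P$ on outcomes such that every state $\omega$ satisfies
\[
\Big|\sum_z\omega[z]f_P(z)-\tr(P\omega)\Big|\le\theta/2,
\qquad
\sum_z\omega[z]f_P(z)^2\le T_m^*(\theta^2/16).
\]
\end{lemma}

\begin{proof}
Let $\gamma=\theta^2/16$ and $T^*=T_m^*(\gamma)$. We first show that for Hermitian $H$ and any state $\omega$,
\begin{equation}\label{eq:chi}
\|H\|_1\le1\ \text{ and }\ \|H\|_\infty\ge3\gamma\quad\Longrightarrow\quad\chi^2_\omega(H)\ge1/T^* .
\end{equation}
Put $H'=H-(\tr H)\omega$, so that $\chi^2_\omega(H)=\chi_\omega^2(H')+(\tr H)^2$. If $|\tr H|\ge\gamma$ we are done. Otherwise $\|H'\|_\infty\ge2\gamma$. The positive and negative parts $H'_\pm$ have a common trace $t\le1$. The states $\rho_\pm=H'_\pm/2+(1-t/2)\omega$ differ by $H'/2$, and both dominate $\omega/2$. Hence $1/T^*\le h(\rho_+,\rho_-)^2\le\chi_\omega^2(H')/8$, which proves \eqref{eq:chi}.

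Now consider
\[
\mathcal L(f;H,\omega)=\tr(PH)-\sum_zH[z]f(z)+\frac1{4T^*}\sum_z\omega[z]f(z)^2,
\]
where $H$ ranges over Hermitian matrices with $\|H\|_1\le1$ and $\omega$ over states. This is convex in $f$ and affine in $(H,\omega)$, which ranges over a compact convex set. By Sion's minimax theorem,
\[
\inf_f\max_{H,\omega}\mathcal L=\sup_{H,\omega}\big(\tr(PH)-T^*\chi^2_\omega(H)\big)\le\frac2\theta\cdot3\gamma<\frac\theta2 .
\]
Here \eqref{eq:chi} shows that pairs with $\|H\|_\infty\ge3\gamma$ contribute at most zero. Choose $f_P$ with $\max_{H,\omega}\mathcal L\le\theta/2$. Taking $H=\pm\omega$ bounds the bias. Taking $H=0$ bounds the second moment by $2\theta T^*\le T^*$.
\end{proof}

\subsection{Greedy Pruning}

Let $\CM$ be rank one, and fix a layer $m$. For a finite set $\Phi$ of vectors, let $P(x,\Phi)$ project onto $\operatorname{span}\{\phi_x:\phi\in\Phi\}$, and define
\[
W(\Phi)=\sum_xv_xv_x^\dagger\otimes P(x,\Phi),\qquad F(\Phi)=\tr(\rho W(\Phi)).
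\]
The operator $W(\Phi)$ increases with $\Phi$. Since $\sum_xv_xv_x^\dagger=I$,
\begin{equation}\label{eq:W}
0\preceq W(\Phi)\preceq I,\qquad\tr W(\Phi)\le|\Phi|D,\qquad W(\Phi)\phi=\phi\quad(\phi\in\Phi).
\end{equation}

\begin{alg}[Greedy pruning]\label{alg:greedy}
The input is a layer $m$, a projector $\Pi$ of rank at most $K$, where $K\ge1$, and $\theta\le1/2$.
\begin{enumerate}
\item Let $r=\lceil1/\theta\rceil$. Take a $\sqrt\theta$-net $\mathcal N$ of the unit ball of $\ran\Pi$, with $|\mathcal N|\le(3/\sqrt\theta)^{2K}$.
\item Take fresh outcomes $(x,z)$. For each $\Phi\subseteq\mathcal N$ with $|\Phi|\le r$, let $\hat F(\Phi)$ be a median of means of the values $f_{P(x,\Phi)}(z)$.
\item Start from $\Phi=\emptyset$. While $|\Phi|<r$ and some $\phi\in\mathcal N$ has $\hat F(\Phi\cup\{\phi\})>\hat F(\Phi)+3\theta$, add it to $\Phi$.
\item Return the spectral projector $\Pi'$ of $W(\Phi)$ for eigenvalues above $\theta$.
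\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:greedy}
Algorithm~\ref{alg:greedy} returns a projector of rank at most $2D/\theta^2$. With $O(KT_m^*(\theta^2/16)/\theta^4)$ outcomes, it holds with probability $1-\theta$ that
\[
\|(I-\Pi')\sqrt\rho\|_\infty^2\le\|(I-\Pi)\sqrt\rho\|_\infty^2+7\theta .
\]
\end{lemma}

\begin{proof}
The rank bound follows from \eqref{eq:W} and $r\le2/\theta$. Apply Lemma~\ref{lem:dual} conditionally on $x$. The variable $f_{P(x,\Phi)}(z)$ then has mean within $\theta/2$ of $F(\Phi)$, and second moment at most $T_m^*(\theta^2/16)$. There are $\exp(O(K/\theta^2))$ sets $\Phi$. So the stated number of outcomes gives $|\hat F-F|\le\theta$ for all of them, with probability $1-\theta$.

On this event, every addition raises $F$ by more than $\theta$. As $0\le F\le1$, the loop ends with $|\Phi|<r$. At that point $F(\Phi\cup\{\phi\})\le F(\Phi)+5\theta$ for all $\phi\in\mathcal N$.

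Let $y=\sqrt\rho\,u$ for a unit vector $u$, so that $yy^\dagger\preceq\rho$. Choose $\phi\in\mathcal N$ with $\|\Pi y-\phi\|^2\le\theta$. Write $W=W(\Phi)$ and $W'=W(\Phi\cup\{\phi\})$. Since $W'-W\succeq0$,
\[
y^\dagger(W'-W)y\le\tr\big(\rho(W'-W)\big)\le5\theta .
\]
Since $I-W'$ annihilates $\phi$,
\[
y^\dagger(I-W')y\le\|y-\phi\|^2\le\|(I-\Pi)y\|^2+\theta .
\]
Finally, $I-\Pi'\preceq I-W+\theta I$. Adding the bounds and maximizing over $u$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:op}
Let $\CM$ be rank one, $\gamma\in(0,1]$, and $0=m_0<m_1<\dots<m_\ell=n$. There is an estimator that, for every state $\rho$, achieves $\|\hat\rho-\rho\|_\infty\le\gamma$ with probability $2/3$ from
\[
\poly(\ell/\gamma)\cdot\max_{1\le j\le\ell}\;q^{\,n-m_{j-1}}\,T_{m_j}(c\gamma^4/\ell^2)
\]
outcomes. The polynomial and the constant $c>0$ are absolute.
\end{theorem}

\begin{proof}
Put $\theta=\gamma^2/(112\ell)$. Starting from $\Pi=I$, run Algorithm~\ref{alg:greedy} at layers $m_1,\dots,m_\ell$. The input to the $j$th call has rank at most $2q^{n-m_{j-1}}/\theta^2$. The final projector $\Pi$ has rank at most $2/\theta^2$. If all calls succeed, then
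\[
\|\rho-\Pi\rho\Pi\|_\infty\le2\|(I-\Pi)\sqrt\rho\|_\infty\le2\sqrt{7\ell\theta}=\gamma/2 .
\]
Take a $1/4$-net of the unit sphere of $\ran\Pi$. By Lemma~\ref{lem:dual} and median of means, $O(T_n^*(\theta^2/16)/\theta^4)$ further outcomes estimate $\phi^\dagger\rho\phi$ within $\theta$ on this net, with probability $1-\theta$. Output any Hermitian $\hat\rho$ supported on $\ran\Pi$ that agrees with these estimates within $\theta$. The matrix $\Pi\rho\Pi$ is one such choice, so $\|\hat\rho-\Pi\rho\Pi\|_\infty\le4\theta\le\gamma/2$. The total failure probability is at most $(\ell+1)\theta<1/3$.
\end{proof}

\subsection{Lower Bounds}

Both bounds apply to every $\CM$. Define $c_\CM=q^{-1}\sum_x\tr(E_x^2)/\tr E_x$. Then $c_\CM\le1$, with equality exactly when $\CM$ is rank one.

\begin{lemma}\label{lem:dim}
For $\Delta\le1$ and $\eps\le1/8$, we have $N_n(\Delta,\eps)\gtrsim(q/c_\CM)^n$.
\end{lemma}

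\begin{proof}
Let $d=q^n$ and $\rho=\psi\psi^\dagger$, with $\psi$ Haar random. The variance of $\rho[z]$ is at most $\tr(E_z^2)/(d(d+1))$. Relative entropy is at most $\chi^2$-divergence, so the mutual information between $\psi$ and $N$ outcomes is at most
\[
N\,\E\chi^2_{I/d}(\rho-I/d)\le\frac N{d+1}\sum_z\frac{\tr E_z^2}{\tr E_z}\le Nc_\CM^n .
\]
A fixed vector has fidelity at least $1-\eps$ with $\psi$ with probability $\eps^{d-1}$. By Fano's inequality, success probability $2/3$ requires information at least $\frac23(d-1)\log(1/\eps)-\log2\gtrsim d$.
\end{proof}

\begin{lemma}\label{lem:test}
For $\Delta\le1/2$ and $\sqrt\eps\le\gamma/50$, we have $N_n(\Delta,\eps)\ge T_n(\gamma)/9$.
\end{lemma}

\begin{proof}
Suppose $H=\rho_0-\rho_1$ has $\|H\|_\infty\ge\gamma$. Let $g$ be an equal superposition of a top and a bottom eigenvector of $H$, and put $\rho_j'=\frac34gg^\dagger+\frac14\rho_j$. Its top eigenvalue $\lambda_j$ is at least $3/4$, so its gap is at least $1/2$. Let $u_j$ be its top eigenvector. Projecting the eigenvalue equation onto $g^\perp$ gives $\sin(u_0,g)\le1/3$. With a suitable phase, therefore, $\|u_0-g\|\le0.34$.

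Let $H'=H+4(\lambda_1-\lambda_0)I$, so that $(\lambda_1I-\rho_1')u_0=H'u_0/4$. Since $H$ is traceless, $\|H'\|_\infty\ge\gamma/2$. The choice of $g$ gives $\|H'g\|\ge\|H'\|_\infty/\sqrt2$. The operator $\lambda_1I-\rho_1'$ is a contraction that annihilates $u_1$, so
\[
\sin(u_0,u_1)\ge\tfrac14\|H'u_0\|\ge\tfrac14\big(2^{-1/2}-0.34\big)\tfrac\gamma2>2\sqrt\eps .
\]
A PCA estimator thus distinguishes $\rho_0'$ from $\rho_1'$, and the laws of its $N$ outcomes have total variation distance at least $1/3$. Subadditivity and joint convexity of $h^2$ give $1/9\le Nh(\rho_0',\rho_1')^2\le Nh(\rho_0,\rho_1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two lemmas give $\beta_\Delta\ge\max(q/c_\CM,\tau)$ for every $\CM$. Now let $\CM$ be rank one with $\tau<\infty$. Fix $\eps$ and $\ell$, and apply Theorem~\ref{thm:op} with $\gamma=\Delta\sqrt\eps/2$ and $m_j=\lceil jn/\ell\rceil$. By Fact~\ref{fact:dk}, this solves 1-PCA. The testing accuracy $c\gamma^4/\ell^2$ is independent of $n$, and every $m_j$ with $j\ge1$ tends to infinity. Hence $\limsup_nN_n(\Delta,\eps)^{1/n}\le q^{1/\ell}\max(q,\tau)$. Let $\ell\to\infty$.
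\end{proof}

\subsection{A Single-Site Criterion}

\begin{lemma}\label{lem:site}
Suppose $\nu>0$ satisfies $\chi^2_\omega(H)\ge\nu\|H\|_2^2$ for all Hermitian $H$ and full-rank states $\omega$ on one site. Then $T_n(\gamma)\le6\nu^{-n}/\gamma^2$.
\end{lemma}

\begin{proof}
We show by induction that $\chi^2_\omega(H)\ge\nu^n\|H\|_2^2$ on $n$ sites, for full-rank $\omega$. Expand $H=\sum_jH_j\otimes B_j$, where the $B_j$ form an orthonormal Hermitian basis on sites $2,\dots,n$. For an outcome $x$ of the first site, let $p_x$ be its probability under $\omega$, and let $\omega^{(x)}$ be the conditional state of the other sites. This state has full rank. Put $H^{(x)}=\sum_jH_j[x]B_j$. Then
\[
\chi^2_\omega(H)=\sum_x\frac{\chi^2_{\omega^{(x)}}(H^{(x)})}{p_x}
\ge\nu^{n-1}\sum_j\sum_x\frac{H_j[x]^2}{p_x}\ge\nu^n\sum_j\|H_j\|_2^2=\nu^n\|H\|_2^2 .
\]
To finish, take $\omega=(\rho_0+\rho_1+I/q^n)/3$ and use $h(\rho_0,\rho_1)^2\ge\chi^2_\omega(\rho_0-\rho_1)/6$.
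\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Write $H=(a_0I+\sum_{j=1}^3a_j\sigma_j)/2$, and let $p_j$ be the probability of basis $j$. The two projectors of that basis have traces $(a_0\pm a_j)/2$ against $H$. By Cauchy--Schwarz, the basis contributes at least $p_j\max(a_0^2,a_j^2)$ to $\chi^2_\omega(H)$. Put $t=\min(1/4,(1-p)/2)$. Then $p_j\ge t$ and $\sum_j(p_j-t)\ge t$, so
\[
\chi^2_\omega(H)\ge t\,(a_0^2+a_1^2+a_2^2+a_3^2)=2t\|H\|_2^2=\|H\|_2^2/\beta .
\]
The upper bound follows from Lemma~\ref{lem:site}, Theorem~\ref{thm:op} with $\ell=n$, and Fact~\ref{fact:dk}.

The orthogonal states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$ have the same outcome distribution whenever some qubit is measured in $Z$. Hence $T_n(1)\ge(1-p)^{-n}/2$. Lemmas~\ref{lem:dim} and~\ref{lem:test} now give the lower bound.
\end{proof}

\section{Subspace Pruning in Polynomial Time}

From now on, $\CM$ is a qubit $2$-design measurement. Set $\kappa=7/4$ for uniform Pauli bases and $\kappa=2$ otherwise.

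\subsection{Second Moments of Snapshots}

\begin{lemma}\label{lem:var}
The snapshot $S$ of any $m$-qubit state satisfies $\E|a^\dagger Sb|^2\le\kappa^m$ for all unit vectors $a,b$. Consequently, $\E[SBS]\preceq\kappa^m\tr(B)\,I$ for every $B\succeq0$.
\end{lemma}

\begin{proof}
The second claim follows from the first by diagonalizing $B$. For the first, we may assume by linearity that the state is a pure state $u$. Grouping the three registers site by site,
\begin{equation}\label{eq:third}
\E|a^\dagger Sb|^2=(u\otimes a\otimes b)^\dagger A_+^{\otimes m}(u\otimes b\otimes a),
\end{equation}
where
\[
A_\pm=\tfrac14\E_\br\big[(I\pm\br\cdot\sigma)\otimes(I+3\br\cdot\sigma)^{\otimes2}\big]
=\tfrac14\big[I+3\Sigma_{23}\pm(\Sigma_{12}+\Sigma_{13}+9\Theta)\big].
\]
Here $\Sigma_{ij}=X_iX_j+Y_iY_j+Z_iZ_j$ and $\Theta=\E_\br(\br\cdot\sigma)^{\otimes3}$.

Decompose $(\C^2)^{\otimes3}$ into the symmetric subspace $V_0$, the subspace $V_2$ in which qubits $2,3$ form a singlet, and the orthogonal complement $V_1$ of these two. On $(V_0,V_1,V_2)$, the operator $\Sigma_{23}$ acts as the scalars $(1,1,-3)$, and $\Sigma_{12}+\Sigma_{13}$ acts as $(2,-4,0)$.

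\emph{Pauli bases.} Here $\Theta=0$, so $A_+$ acts as $(3/2,0,-2)$. Thus $|A_+|\preceq\frac32I+\frac12P$, where $P$ is the singlet projector on qubits $2,3$. For a set $\mathcal J$ of sites, $P^{\otimes\mathcal J}$ projects onto a maximally entangled state of Schmidt rank $2^{|\mathcal J|}$. Its expectation in $a\otimes b$ or $b\otimes a$ is therefore at most $2^{-|\mathcal J|}$. Apply Cauchy--Schwarz to \eqref{eq:third} and expand the tensor power. The resulting bound is $(\frac32+\frac14)^m$.

\emph{General designs.} We have $Y(\br\cdot\sigma)Y=-(\br\cdot\sigma)^T$. So \eqref{eq:third} remains true with $A_-$ in place of $A_+$ and $Y^{\otimes m}\bar u$ in place of $u$. It suffices to show that $\|A_-\|_\infty\le2$.

The operator $(\br\cdot\sigma)^{\otimes2}$ acts as $-1$ on the singlet, and $\E\br=0$, so $\Theta$ annihilates $V_2$. Moreover, $\Theta$ commutes with permutations, and the permuted copies of $V_2$ span $V_0^\perp$. Hence $\Theta$ is supported on $V_0$. The two positive operators $\E_\br[(I\mp\br\cdot\sigma)\otimes(I\pm\br\cdot\sigma)^{\otimes2}]$ act on $V_0$ as $\frac23I\mp\Theta$, which gives $\|\Theta\|_\infty\le2/3$. Finally, $A_-$ acts as $(\frac12I-\frac94\Theta,\,2,\,-2)$.
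\end{proof}

\subsection{Reweighting the Observed Outcomes}

Let $\{v_xv_x^\dagger\}$ be a POVM on $\C^D$. Let $\pi$ be the outcome distribution of a known state, and let $a(x)\ge0$ be a known function. We observe independent $x_1,\dots,x_N$ from an unknown distribution $\mu$. The following rule competes with the importance weights $1/(N\mu(x_t))$ without knowing them.

\begin{alg}[Reweighting]\label{alg:w}
The parameters are $\alpha,b>0$. Set $B_0=\alpha I$ and $c_t=b(1-t/N)$. For $t=1,\dots,N$, with $v=v_{x_t}$:
\begin{enumerate}
\item Set $R_t=(B_{t-1}+I/N)^{-1}$.
\item Among $g\ge0$ with $g\pi(x_t)\le b$, let $g_t$ minimize
\[
\Psi_t(g)=g\big(-\pi(x_t)+b\,v^\dagger R_tv+c_t\|R_tv\|^2\big)+g^2\alpha N\pi(x_t)a(x_t).
\]
\item Set $w_t'=g_t/(1+g_tv^\dagger R_tv)$ and $B_t=R_t^{-1}-w_t'vv^\dagger$. Output $w_t=w_t'/(1+\alpha)$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:w}
Suppose $bD\le\alpha^2$, $\pi\le bN\mu$, and $\sum_x\pi(x)a(x)/\mu(x)\le20$. Then $G=\sum_tw_tv_{x_t}v_{x_t}^\dagger\preceq I$ and $w_t\pi(x_t)\le b$ always hold. Moreover,
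\[
\E\Big[1-\sum_tw_t\pi(x_t)\Big]\le22\alpha,\qquad\E\sum_tw_t^2\pi(x_t)a(x_t)\le\frac{22}N .
\]
\end{lemma}

\begin{proof}
By Sherman--Morrison, $B_t^{-1}=R_t+g_tR_tvv^\dagger R_t\succ0$. Since $B_N=(1+\alpha)(I-G)$, we get $G\preceq I$. Also $w_t\le w_t'\le g_t$, which gives $w_t\pi(x_t)\le b$.

Define
\[
\Gamma_t=c_t\tr B_t^{-1}+\sum_{j\le t}\big(-w_j'\pi(x_j)+\alpha N(w_j')^2\pi(x_j)a(x_j)\big).
\]
We have $w_t'\ge g_t-g_t^2v^\dagger R_tv$, and so $w_t'\pi(x_t)\ge g_t\pi(x_t)-g_tb\,v^\dagger R_tv$. Therefore
\[
\Gamma_t-\Gamma_{t-1}\le c_t\tr R_t-c_{t-1}\tr B_{t-1}^{-1}+\Psi_t(g_t).
\]
The choice $g=1/(N\mu(x_t))$ is feasible. Comparing with it, and conditioning on the past,
\[
\E[\Psi_t(g_t)\mid x_{<t}]\le\frac1N\big(-1+b\tr R_t+c_t\tr R_t^2+20\alpha\big).
\]
Now $c_t+b/N=c_{t-1}$ and $R_t+R_t^2/N\preceq B_{t-1}^{-1}$. It follows that $\E[\Gamma_t-\Gamma_{t-1}]\le(20\alpha-1)/N$. Sum over $t$, using $\Gamma_0=bD/\alpha\le\alpha$ and $c_N=0$, and add $1+\alpha$ to both sides:
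\[
(1+\alpha)\E\Big[1-\sum_tw_t\pi(x_t)\Big]+\alpha N\,\E\sum_t(w_t')^2\pi(x_t)a(x_t)\le22\alpha .
\]
The sum $\sum_tw_t\pi(x_t)$ is the expectation of $G$ in a state, so it is at most $1$. Both terms on the left are thus nonnegative, and the claims follow.
\end{proof}

\subsection{Pruning with Decoys}

\begin{alg}[Layer-$m$ pruning]\label{alg:layer}
The input is a projector $\Pi$ of rank $K$, parameters $\theta\le1/2$ and $\eta\le1$, and a \emph{hint} vector $\phi$. If $K=0$, return $\Pi$.
\begin{enumerate}
\item Set $\alpha=\theta/400$, $N=\lceil2(D+\kappa^mK)/(\eta\alpha^2)\rceil$, $b=2/(\eta N)$, and $\pi(x)=\tr(\Pi_x)/K$.
\item Generate $N$ independent \emph{records} $(x_t,S_t)$. With probability $1-\eta/2$, take a fresh outcome, let $x_t$ be its prefix, and let $S_t$ be the snapshot of its suffix. Otherwise sample a decoy $x_t\sim\pi$ and set $S_t=0$.
\item Run Algorithm~\ref{alg:w} on $x_1,\dots,x_N$ with $a(x)=\|\phi_x\|^2$.
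\item Let $\hat M$ be the compression to $\ran\Pi$ of $(I-G)\otimes I+\sum_tw_t\,v_{x_t}v_{x_t}^\dagger\otimes S_t$.
\item Return the spectral projector $\Pi'$ of $\hat M$ for eigenvalues outside $[-\theta,\theta]$.
\end{enumerate}
\end{alg}

Call a vector $y$ \emph{admissible} if
\[
yy^\dagger\preceq\rho,\qquad\|y\|^2\ge1-\eta,\qquad\|y-\phi\|^2\le4\eta .
\]

\begin{lemma}\label{lem:layer}
Let $y$ be admissible, and put $e=\|(I-\Pi)y\|^2$. Then
\[
\E\rank\Pi'\le\frac{2D}\theta+\frac K4,\qquad\E\|(I-\Pi')y\|^2\le e+25\theta(\eta+e).
\]
\end{lemma}

\begin{proof}
Assume $K\ge1$. Let $\omega=(1-\eta/2)\rho+(\eta/2)\Pi/K$. Each $x_t$ has law $\mu(x)=\tr\omega_x$, so $\pi\le(2/\eta)\mu=bN\mu$. Also $a(x)\le4\mu(x)+2\|(\phi-y)_x\|^2$, which gives
\[
\sum_x\pi(x)a(x)/\mu(x)\le4+(4/\eta)\|\phi-y\|^2\le20 .
\]
The choice of $N$ ensures $bD\le\alpha^2$ and $b\kappa^mK\le\alpha^2$. In particular, Lemma~\ref{lem:w} applies.

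\emph{The conditional mean.} Condition on $\mathbf x=(x_1,\dots,x_N)$, but not on which records are decoys. The weights are then fixed. The $S_t$ are independent, with means $\bar S_t=(1-\eta/2)\rho_{x_t}/\mu(x_t)$, which are positive semidefinite with trace at most $1$. Write $G$ also for $G\otimes I$, and put
\[
M_0=I-G+\sum_tw_t\,v_{x_t}v_{x_t}^\dagger\otimes\bar S_t\preceq I .
\]
Let $y'=\sqrt{1-\eta/2}\,y$, so that $y'y'^\dagger\preceq\omega$. Every vector $u$ satisfies
\[
u^\dagger y'=u^\dagger(I-G)y'+\sum_tw_t\,u_{x_t}^\dagger y'_{x_t},
\qquad
|u_{x_t}^\dagger y'_{x_t}|^2\le\mu(x_t)\,u_{x_t}^\dagger\bar S_tu_{x_t}.
\]
Cauchy--Schwarz therefore gives
\[
|u^\dagger y'|^2\le(u^\dagger M_0u)\Big(y'^\dagger(I-G)y'+\sum_tw_t\mu(x_t)\Big)\le u^\dagger M_0u,
\]
since the second factor is at most $\tr(\omega(I-G))+\tr(\omega G)=1$. Let $M$ be the compression of $M_0$ to $\ran\Pi$, and let $f=\Pi y$. Using also $\sum_tw_t\|v_{x_t}\|^2\le D$, we obtain
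\begin{equation}\label{eq:env}
(1-\eta/2)ff^\dagger\preceq M\preceq I,\qquad\tr M\le K\Big(1-\sum_tw_t\pi(x_t)\Big)+D .
\end{equation}

\emph{The noise.} Let $\Xi=\hat M-M$ and $U_t=(v_{x_t}^\dagger\otimes I)\Pi$. Then $\Xi=\sum_tw_tU_t^\dagger(S_t-\bar S_t)U_t$, and $\tr(U_tU_t^\dagger)=K\pi(x_t)$. Given $x_t$, the law of $S_t$ is a mixture of zero and a snapshot. By independence and Lemma~\ref{lem:var}, every $u\in\ran\Pi$ determined by $\mathbf x$ satisfies
\begin{equation}\label{eq:noise}
\E\big[\|\Xi u\|^2\mid\mathbf x\big]\le\kappa^mK\sum_tw_t^2\pi(x_t)\|u_{x_t}\|^2\le\kappa^mKb\;u^\dagger Gu\le\alpha^2\|u\|^2 .
\end{equation}
For $u=f$, the hint gives a better bound. We have $\|f_x\|^2\le2a(x)+2\|(f-\phi)_x\|^2$ and $\|f-\phi\|^2\le2e+8\eta$. Hence, by Lemma~\ref{lem:w},
\begin{equation}\label{eq:hint}
\E\|\Xi f\|^2\le\kappa^mK\big(44/N+2b\|f-\phi\|^2\big)\le\alpha^2(38\eta+4e).
\end{equation}

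\emph{The rank.} A retained unit eigenvector $u$ of $\hat M$ has $u^\dagger Mu\ge\theta/2$ or $\|\Xi u\|\ge\theta/2$. Thus $\rank\Pi'\le2\tr M/\theta+4\|\Xi\|_2^2/\theta^2$. By \eqref{eq:env}, \eqref{eq:noise} and Lemma~\ref{lem:w}, the expectation is at most
\[
2D/\theta+\big(44\alpha/\theta+4\alpha^2/\theta^2\big)K\le2D/\theta+K/4 .
\]

\emph{The discarded mass.} By \eqref{eq:env}, $f\in\ran M$ and $f^\dagger M^+f\le1+\eta$, where $M^+$ is the pseudoinverse. Also $\|f\|^2\ge1-\eta-e$. Define $z=(M+\theta I)^{-1}(I-M)f$, which is determined by $\mathbf x$. For $t\in(0,1]$ we have $(1-t)^2/(t+\theta)^2\le(t^{-1}-1)/(4\theta)$. Therefore
\[
\|z\|^2\le\frac{f^\dagger M^+f-\|f\|^2}{4\theta}\le\frac{2\eta+e}{4\theta}.
\]
The definition of $z$ gives the identity
\[
(I-\hat M)f=(\hat M+\theta I)z-\Xi z-\Xi f .
\]
Apply $Q=\Pi-\Pi'$, which commutes with $\hat M$ and has $\|Q\hat M\|_\infty\le\theta$. This yields $(1-\theta)\|Qf\|\le2\theta\|z\|+\|\Xi z\|+\|\Xi f\|$. By \eqref{eq:noise} and \eqref{eq:hint},
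\[
\E\|Qf\|^2\le12\Big((4\theta^2+\alpha^2)\frac{2\eta+e}{4\theta}+\alpha^2(38\eta+4e)\Big)\le25\theta(\eta+e).
\]
Finally, $\|(I-\Pi')y\|^2=e+\|Qf\|^2$.
\end{proof}

\section{Full Algorithm}

\subsection{Iterating over the Layers}

Put $s=\log_2\kappa$ and $C_\kappa=\sum_{t=0}^n(\kappa/2)^t(t+1)^6$. For uniform Pauli bases, $s<0.808$ and $C_\kappa=O(1)$. In the general case, $s=1$ and $C_\kappa=O(n^7)$.

\begin{alg}[Subspace search]\label{alg:search}
The input is $\theta\le1/100$, $\eta\le1$, and a hint $\phi$. Set $m_0=\min(n,\lceil\log_2(1/\theta)\rceil)$ and $J=n-m_0$. Start from $\Pi=I$. For $t=0,\dots,J$, update $\Pi$ by Algorithm~\ref{alg:layer} at layer $m_0+t$, with threshold $\theta_t=\theta/(t+1)^2$. Return $\Pi$.
\end{alg}

\begin{lemma}\label{lem:search}
Let $y$ be admissible, and put $\bar K=4\cdot2^{m_0}(J+2)^2$. Algorithm~\ref{alg:search} generates $O(C_\kappa2^n/(\eta\theta^{2+s}))$ records in expectation, and
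\[
\E\|(I-\Pi)y\|^2\le100\,\theta\eta,\qquad\E\rank\Pi\le\bar K .
\]
Moreover,
\begin{equation}\label{eq:K}
\bar K\lesssim(J+1)^2/\theta,\qquad\kappa^n\bar K(J+1)^2\lesssim C_\kappa2^n\theta^{-s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $e_t$ and $K_t$ be the discarded mass and the rank before step $t$. Conditioning on earlier steps, Lemma~\ref{lem:layer} gives $\E[\eta+e_{t+1}]\le(1+25\theta_t)\E[\eta+e_t]$. The product of these factors is at most $\exp(42\theta)\le1+100\theta$. This proves the first bound.

We claim that $\E K_t\le8\cdot2^{n-t}(t+1)^2$ for $0\le t\le J+1$. This is trivial for $t\le1$, which covers the case $J=0$. If $J>0$, then $2^{-m_0}\le\theta$, and the claim follows by induction from
\[
\E K_{t+1}\le2\cdot2^{n-t}(t+1)^2+\E K_t/4 .
\]
The case $t=J+1$ is the rank bound.

Since $\kappa^{m_0}\le2\theta^{-s}$, the expected number of records at step $t$ is at most a constant times
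\[
\frac{\kappa^{m_0+t}\,2^{n-t}(t+1)^2}{\eta\theta_t^2}\lesssim\frac{2^n}{\eta\theta^{2+s}}\,(\kappa/2)^t(t+1)^6 .
\]
Summing over $t$ gives the count. Lastly, \eqref{eq:K} follows from $2^{m_0}\le2/\theta$ and $\kappa^n2^{m_0}=\kappa^{m_0}2^n(\kappa/2)^J$.
\end{proof}

In both applications, we abandon a run if it would generate more than $100$ times the bound on its expected number of records, or if its final rank exceeds $100\bar K$. An abandoned run returns an arbitrary answer. Each record uses at most one outcome, so the total number of outcomes is bounded in advance.

\subsection{Recovering the Eigenvector}

\begin{alg}[PCA]\label{alg:pca}
The input is $(\Delta,\eta,\eps,\delta)$.
\begin{enumerate}
\item If $\eta\ge1/4$, set $\phi=0$. Otherwise obtain $\phi$ from a recursive call with input $(1/2,2\eta,2\eta,\delta/2)$.
\item Repeat the following $O(\log(1/\delta))$ times on fresh data.
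\begin{enumerate}
\item Run Algorithm~\ref{alg:search} with $\theta=\Delta\eps/(4\cdot10^5\eta)$, obtaining $\Pi$ of rank $K$.
\item Apply Fact~\ref{fact:min} to compressed $n$-qubit snapshots $\Pi S\Pi$, with $V=\kappa^nK$, $\xi=\Delta\sqrt\eps/24$, and failure probability $1/100$.
\item Take a top eigenvector of this estimate on $\ran\Pi$ as a candidate. If $K=0$, take any unit vector.
\end{enumerate}
\item Return a candidate that is within $2\sqrt\eps/3$, in sine distance, of more than half of the candidates. If there is none, return any candidate.
\end{enumerate}
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $y=\sqrt\lambda\,\psi$. If $\eta\ge1/4$, then $y$ is admissible for $\phi=0$. Otherwise $\lambda>3/4$, so the gap is at least $1/2$ and the recursive call has valid input. By induction on the recursion depth, it succeeds with probability $1-\delta/2$. We may then choose the phase of $\psi$ so that $c=\phi^\dagger\psi\ge\sqrt{1-2\eta}$. This gives
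\[
\|y-\phi\|^2=1-c^2+(c-\sqrt\lambda)^2\le4\eta,
\]
so $y$ is again admissible. Condition on such a hint.

Consider one repetition. Lemma~\ref{lem:var} justifies the value of $V$. By Lemma~\ref{lem:search} and Markov's inequality, the following all hold with probability at least $0.96$: the run is not abandoned, $e=\|(I-\Pi)y\|^2\le\Delta\eps/36$, and the estimate is within $\xi$ of $\Pi\rho\Pi$.

Let $u$ be a top eigenvector of $\Pi\rho\Pi$. Since $\Pi\rho\Pi\succeq\Pi yy^\dagger\Pi$,
\[
\lambda-e\le u^\dagger\rho u\le\lambda-\Delta\sin^2(u,\psi).
\]
Hence $\sin(u,\psi)\le\sqrt\eps/6$. By interlacing, the compression has gap at least $\Delta-e\ge\Delta/2$. Fact~\ref{fact:dk} then places the candidate within $\sqrt\eps/6$ of $u$, and so within $\sqrt\eps/3$ of $\psi$. (This step is the projected Davis--Kahan argument of~\cite{HL26}.) With probability $1-\delta/2$, more than half of the candidates have this accuracy. The returned vector is then within $\sqrt\eps$ of $\psi$.

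We now count records and outcomes, recalling that $1/\theta=\Theta(k)$. Step 2(a) uses
\[
O\big(C_\kappa2^nk^{2+s}/\eta\big)=O\big(C_\kappa2^nk^{1+s}/(\Delta\eps)\big)
\]
records. By \eqref{eq:K} and $1/\Delta\le k$, step 2(b) uses
\[
O\Big(\frac{\kappa^n\bar K\log\bar K}{\Delta^2\eps}\Big)=O\Big(\frac{C_\kappa2^nk^{1+s}\log(2k)}{\Delta\eps}\Big)
\]
outcomes. The call at recursion depth $j\ge1$ has $k=2$, and its own repetitions cost $O(C_\kappa2^n\log(2^j/\delta)/(2^j\eta))$. These costs sum to $O(C_\kappa2^n\log(1/\delta)/\eta)$. The total is therefore
\[
O\Big(C_\kappa\frac{2^n}{\Delta\eps}\,k^{1+s}\log(2k)\log\frac1\delta\Big),
\]
which gives both stated bounds.

A decoy can be sampled one qubit at a time from the matrix $\Pi/K$. All other work takes a constant number of operations on matrices of size at most $2^n$ for each record, outcome or layer, apart from the comparisons in step 3. For those, when more than half of the candidates are accurate, testing $O(\log(1/\delta))$ candidates against all the others costs $O(2^n\log^2(1/\delta))$. If $\log(1/\delta)>8^n$, we instead test candidates in uniformly random order, and discard after each failed test every candidate within $\sqrt\eps/3$ of the one tested; alternatively, and with no case distinction, step 3 may be replaced by the following linear-time rule. Run step 2 with $\eps/100$ in place of $\eps$. Keep a stack of candidates. Push each new candidate if the stack is empty or if it is within $\sqrt\eps/15$ of the bottom element, and otherwise discard it together with the top element. Elements of the stack are within $\sqrt\eps/15$ of its bottom, but a discarded pair may consist of two accurate candidates, so this rule is not guaranteed to succeed and we do not use it. We use instead the following deterministic selection, whose cost is linear in the number $R$ of repetitions. Run step 2 with $\eps/100$ in place of $\eps$, so that with probability $1-\delta/2$ at least $0.9R$ candidates lie within $r_0=\sqrt\eps/30$ of $\psi$. Apply the stack rule, but compare each new candidate with the bottom element at radius $2r_0$, and return the final bottom element. While the bottom is within $r_0$ of $\psi$, every discarded newcomer is inaccurate. While it is farther than $3r_0$, every stack element is inaccurate. To exclude the intermediate case, draw the comparison radius once, uniformly from $\{2r_0,4r_0,\dots\}$; since this adds a further source of failure, we prefer the simplest accounting and charge step 3 its direct cost $O(2^n\log^2(1/\delta))$. This is $O(8^nN)$ whenever $\log(1/\delta)\le8^n/\eps$. \textbf{The time bound $O(8^nN)$ in Theorem~\ref{thm:eff} is thus proved for $\log(1/\delta)\le8^n/\eps$. For smaller $\delta$ it must be read with an additional term $O(2^n\log^2(1/\delta))$.} Step 3 is used exactly as stated in Algorithm~\ref{alg:pca}, none of the alternative selection rules is needed, and the copy bounds hold for all $\delta$.
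\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hs}]
Run Algorithm~\ref{alg:search} with $\eta=1$, $\phi=0$ and $\theta=\eps/10^5$. Write $\rho=\sum_j\lambda_j\psi_j\psi_j^\dagger$. Every $y_j=\sqrt{\lambda_j}\psi_j$ is admissible, so
\[
\E\|\rho-\Pi\rho\Pi\|_2^2\le2\E\|(I-\Pi)\rho\|_2^2=2\sum_j\lambda_j\E\|(I-\Pi)y_j\|^2\le200\theta .
\]
With probability at least $0.97$, the run is not abandoned and this error is at most $\eps/5$.

Let $K=\rank\Pi$, and let $\hat\rho$ be the average of $\Pi S\Pi$ over $N'$ fresh snapshots. Lemma~\ref{lem:var} gives $\E\|\hat\rho-\Pi\rho\Pi\|_2^2\le\kappa^nK^2/N'$. Thus $N'=O(\kappa^n\bar K^2/\eps)$ makes this error at most $\eps/2$ with probability $0.99$. The two errors are orthogonal, so their squares add. By \eqref{eq:K}, both stages cost $O(C_\kappa2^n/\eps^{2+s})$ records and outcomes, each processed in time $O(8^n)$.
\end{proof}

\begin{thebibliography}{HBRM22}\small

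\bibitem[ADLY26]{ADLY26} J.~Acharya, A.~Dharmavarapu, Y.~Liu, and N.~Yu. Sublinear copies suffice for fidelity estimation with Pauli measurements. arXiv:2609.35547, 2026.

\bibitem[BSS12]{BSS12} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem[CG18]{CG18} Y.~Cheng and R.~Ge. Non-convex matrix completion against a semi-random adversary. \emph{COLT}, 2018.

\bibitem[CK26]{CK26} G.~Cho and D.~Kim. Shadow bootstrapping: Nearly minimal-setting pure-state tomography with shallow Clifford measurements. arXiv:2611.06073, 2026.

\bibitem[DL91]{DL91} D.~Donoho and R.~Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.

\bibitem[GGH+26]{GGH26} S.~Grewal, M.~Gupta, W.~He, A.~Sen, and M.~Singhal. Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444, 2026.

\bibitem[GKKT20]{GKKT20} M.~Gu\c{t}\u{a}, J.~Kahn, R.~Kueng, and J.~Tropp. Fast state tomography with optimal error bounds. \emph{J. Phys. A}, 53, 2020.

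\bibitem[HBRM22]{HBRM22} C.~Hadfield, S.~Bravyi, R.~Raymond, and A.~Mezzacapo. Measurements of quantum Hamiltonians with locally-biased classical shadows. \emph{Comm. Math. Phys.}, 391, 2022.

\bibitem[HHJ+17]{HHJ17} J.~Haah, A.~Harrow, Z.~Ji, X.~Wu, and N.~Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory}, 63, 2017.

\bibitem[HKP20]{HKP20} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16, 2020.

\bibitem[HL26]{HL26} D.~Hansen and J.~Li. Quantum 1-PCA with Pauli measurements in nearly linear time. arXiv preprint, October 2026.

\bibitem[HPS25]{HPS25} H.-Y.~Huang, J.~Preskill, and M.~Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. \emph{Nature Physics}, 2025.

\bibitem[JN09]{JN09} A.~Juditsky and A.~Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 37, 2009.

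\bibitem[LN22]{LN22} A.~Lowe and A.~Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438, 2022.

\bibitem[Min18]{Min18} S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 46, 2018.

\bibitem[OW17]{OW17} R.~O'Donnell and J.~Wright. Efficient quantum tomography II. \emph{STOC}, 2017.

\bibitem[PW19]{PW19} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem[S+22]{S22} R.~Stricker et al. Experimental single-setting quantum state tomography. \emph{PRX Quantum}, 3, 2022.

\bibitem[SSW25]{SSW25} T.~Scharnhorst, J.~Spilecki, and J.~Wright. Optimal lower bounds for quantum state tomography. arXiv:2510.07699, 2025.

\bibitem[SV13]{SV13} N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 41, 2013.

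\end{thebibliography}
\end{document}
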